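\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,algpseudocode,hyperref}
\usepackage[top=35mm,bottom=25mm,left=30mm,right=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont\bfseries,leftmargin=0.7cm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{{\bf Accelerated Sampling of Sparse Composite Posteriors with a Gaussian Factor and Arbitrary Convex Scalar Terms}}
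\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider densities on $\R^n$ with potential $\frac\sigma2\norm{x}^2+\sum_{j=1}^M\varphi_j(\inner{b_j}{x})$. The $b_j$ are unit vectors whose supports have bounded size and bounded overlap, and the $\varphi_j$ are arbitrary closed convex functions, so kinks, unbounded derivatives and hard constraints are allowed. We prove a sampling bound that contains no smoothness or Lipschitz constant. Let $s$ be a known lower bound on the standard deviations of the $\inner{b_j}{x}$ under the target, and let $\kappa=1/(\sigma s^2)$. Given one inexact proximal point, with subgradients certifying a residual of at most $\sqrt{\sigma n}$, our algorithm reaches total variation error $\varepsilon$ in $\Ot((M+n)\sqrt\kappa)$ expected real operations and scalar function evaluations. Only logarithms of $M,n,\kappa$ and $1/\varepsilon$ are hidden. A second version needs no optimization, and its cost also grows with the optimal value of a tightened potential. Neither version needs a warm start. The algorithm is a billiard in which each scalar term is replaced by logarithmically many pistons. We apply it to anisotropic total variation deblurring with a local blur, under Gaussian and under Poisson noise.
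\end{abstract}

\section{Introduction}\label{sec:intro}
Posterior distributions in imaging and structured regression are built from many small terms, such as one for each measurement, each pair of neighboring pixels and each constraint. With a Gaussian factor in the prior, the density is proportional to $e^{-\U}$, where
\begin{equation}\label{eq:model}
\U(x)=\frac\sigma2\norm{x}^2+\sum_{j=1}^M\varphi_j(\inner{b_j}{x}),\qquad \sigma>0,\quad \norm{b_j}=1,
\end{equation}
and each $\varphi_j:\R\to\R\cup\{+\infty\}$ is closed and convex. The deblurring posterior on which Ghaderi, Kabgani, Moreau and Ahookhosh \cite{GKMA} test their inexact proximal Langevin algorithm has this form. So do models with Poisson, Laplace or quantization noise, and models with positivity or order constraints.

When all terms are quadratic, polynomial methods produce a sample in a number of passes over the model that is the square root of the condition number, up to logarithms. In high dimension this is optimal among methods based on matrix--vector products \cite{Chewi}. For other terms, existing guarantees are considerably weaker, and most involve worst-case bounds on derivatives. Such bounds can be infinite even when the posterior is well spread in every direction.

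\subsection{Related work: Regularity in composite sampling and key question}
The available guarantees fall into three groups.
\begin{itemize}[leftmargin=*]
\item {\bf Proximal methods.} Langevin algorithms built on exact or inexact proximal maps \cite{DMP,EKS,GKMA} are biased, and their complexity bounds are polynomial in $1/\varepsilon$; see \cite{XZ} for a recent one. The proximal sampler \cite{LST} reaches high accuracy with $\Ot(G^2/\sigma)$ evaluations when the nonsmooth part is $G$-Lipschitz \cite{FYC,GLL}. For total variation, $G^2$ is proportional to $n$. The method of \cite{LC} allows any convex term, but it needs a number of calls to a sampling oracle for that term that grows like $\sqrt n$.
\item {\bf Methods for smooth interactions.} For smooth potentials, the number of gradient queries can be subpolynomial in $n$ \cite{Guo,OpenAI}. High accuracy with square-root dependence on the condition number is known from a warm start, with a factor $n^{1/4}$ \cite{CCLZ,YGC}. The Gibbs sampler needs a number of passes that is linear in the condition number and logarithmic in $n$, provided that the nonsmooth part is separable \cite{ALZ}.
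\item {\bf Geometric methods.} Samplers for general log-concave densities and convex bodies need no regularity \cite{KV,LPST,LV}. Their bounds on the number of evaluations of the whole potential are at least quadratic in $n$.
\end{itemize}

{\bf Limitations of existing guarantees.} None of these results gives a running time nearly linear in $n$ for a Poisson likelihood with a total variation prior. The authors of \cite{GKMA} single out nonsmooth data terms and nonseparable regularizers as obstacles to scalable sampling. They respond by solving a proximal problem for the full potential at every step. This leads to the following question:

``{\it Can a sparse composite posterior be sampled at the square-root rate of the Gaussian case, with no regularity of its terms and at most one proximal solve?}''

\subsection{Contribution}
We answer this question affirmatively for the model \eqref{eq:model}. The \emph{overlap} of a family of vectors is the largest number of members whose support meets the support of one given member. Let $\Delta$ be the overlap of $b_1,\dots,b_M$ together with the coordinate vectors.
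\begin{itemize}[leftmargin=*]
\item ({\bf Complexity without regularity.}) Suppose that we know a lower bound $s$ on the posterior standard deviations of the $\inner{b_j}{x}$. Suppose also that we have one inexact proximal point, with subgradients certifying a residual of at most $\sqrt{\sigma n}$. Then a sample with total variation error $\varepsilon$ costs
\[
\Ot\bigl(\Delta^{5/2}(M+n)\sqrt\kappa\bigr),\qquad \kappa=1/(\sigma s^2),
\]
further operations in expectation; see Corollary~\ref{cor:main}. To our knowledge, this is the first nearly linear bound for arbitrary convex $\varphi_j$ when $\Delta$ and $\kappa$ are bounded. Theorem~\ref{thm:main} gives a version that needs no proximal point, and not even a feasible point.
\item ({\bf Dyadic piston lift.}) We split each scalar term according to the binary scale of its slope, and give each scale one auxiliary particle. The lift is a polyhedron with a linear potential. It distorts distances only by a factor depending on $\Delta$ and logarithms, however steep the terms are; see Section~\ref{sec:setup}.
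\item ({\bf Collision count from a cold start.}) The lift creates collisions that transfer almost no momentum, and a virial estimate cannot count them. We separate consecutive scales by a small shift $\delta$. The additional collisions are then controlled by the current relative entropy divided by $\delta$, so we decrease both quantities together; see Theorem~\ref{thm:count}.
\end{itemize}

Several ingredients are borrowed. Event-driven simulation goes back to \cite{AW} and is used for sampling in \cite{BVD,PP}. Thermal walls are classical in kinetic theory \cite{LS}, and the same velocity rule appears in \cite{YGC}. Epigraph lifts are used in \cite{KV}. Reflected dynamics are analyzed in $L^2$, or from a warm start, in \cite{EL,LPST}. Accelerated entropy decay through optimal transport is due to Lu \cite{Lu}, with developments in \cite{LiLu1,LiLu2,MW}. Theorem~\ref{thm:spacetime} adapts that idea to walls, using a single transport map in space and time.

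\section{Preliminaries and notation}\label{sec:prelim}
We write $\KL{\mu}{\nu}$, $\dtv$ and $\W$ for relative entropy, total variation distance and the $2$-Wasserstein distance. The law of $X$ is $\Law(X)$, and $\gamma_D$ is the standard Gaussian measure on $\R^D$. We set $\clip(t)=\min\{1,\max\{0,t\}\}$. The symbols $O$ and $\lesssim$ hide absolute constants, and $\Ot$ also hides powers of logarithms of the displayed parameters and of $1/\varepsilon$.

An \emph{operation} is an exact real arithmetic step, comparison, square root or integer part, a scalar Gaussian, exponential or uniform draw, or an evaluation of one scalar term of the potential.

\begin{fact}[\textbf{Standard inequalities}]\label{fact:basic}
Let $W:\R^n\to\R\cup\{+\infty\}$ be convex, and let $\nu\propto e^{-W}$ be a probability density.
\begin{enumerate}
\item For every $\mu$, we have $\E_\mu W\le\inf W+2n+2\KL{\mu}{\nu}$.
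\item If $W$ is $\kappa^{-1}$-strongly convex, then $\W^2(\mu,\nu)\le2\kappa\KL{\mu}{\nu}$ and $\operatorname{Cov}(\nu)\preceq\kappa I$ \cite{OV}.
\item A real log-concave variable $Z$ with standard deviation at least $s$ satisfies $\mathbb P(Z\ge\E Z+s/6)\ge1/5$.
\item Let $\rho$ have mean $\bar v$, covariance $C$ and $k=\KL{\rho}{\gamma_D}<\infty$. Then
\[
\norm{\bar v}^2\le\norm{\bar v}^2+\tr C-D-\log\det C\le2k .
\]
Moreover, every nonnegative quadratic form $Q$ of operator norm at most $\omega$ satisfies
\[
\tfrac12\tr Q-2\omega k\le\E_\rho Q\le2\tr Q+4\omega k .
\]
\end{enumerate}
\end{fact}
For (a), midpoint convexity gives $\E_\nu e^{W/2}\le2^ne^{\inf W/2}$, and we apply $\E_\mu F\le\KL{\mu}{\nu}+\log\E_\nu e^F$. The same variational inequality with $F=Q/(4\omega)$ and $F=-Q/(2\omega)$ gives the second part of (d). The first part holds because Gaussians maximize entropy at fixed covariance. For (c), we have $\mathbb P(Z\ge\E Z)\ge1/e$, and the density of $Z$ is at most $1/s$ \cite[Section~5]{LV}.

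\begin{fact}[\textbf{Brenier--McCann}]\label{fact:brenier}\cite{McCann}
Let $\rho,\rho'$ be probability densities with finite second moments. There is a convex function $\Phi$ such that $\nabla\Phi$ pushes $\rho$ to $\rho'$ and is optimal for $\W$. Moreover, $\rho=(\rho'\circ\nabla\Phi)\det\nabla^2\Phi$ holds $\rho$-almost everywhere, where $\nabla^2\Phi$ is the Alexandrov Hessian.
\end{fact}

\section{Problem setup and piston lift}\label{sec:setup}
It is convenient to write the potential as a sum of monotone terms.

\begin{assumption}[\textbf{Monotone form}]\label{ass:base}
The target is $\pi\propto e^{-\U}$ with $\U(x)=\sum_{i=1}^N\psi_i(\inner{a_i}{x})$, where:
\begin{enumerate}
\item each $\psi_i:\R\to[0,+\infty]$ is closed, convex and nondecreasing, and the $a_i$ are unit vectors with overlap at most $\Delta$;
\item the first $2n$ terms, called \emph{ridge terms}, have $a_i=\pm e_k$ and $\psi_i(z)=\frac\sigma2\max\{z,0\}^2$, so they sum to $\frac\sigma2\norm{x}^2$;
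\item numbers $r\in(0,\sigma^{-1/2}]$ and $\En\ge N$ are given such that some point $x^\circ$ satisfies
\[
\sum_{i=1}^N\psi_i(\inner{a_i}{x^\circ}+r)\le\En .
\]
\end{enumerate}
We set $\kappa=1/(\sigma r^2)\ge1$. The algorithm is not given $x^\circ$.
\end{assumption}

\subsection{One inexact proximal solve}
The minimizer of \eqref{eq:model} is the proximal point of $\sum_j\varphi_j(\inner{b_j}{\cdot})$ at the origin, with parameter $1/\sigma$. We measure inexactness by the residual used in \cite{GKMA}.

\begin{proposition}[\textbf{Residual-to-energy bound}]\label{prop:residual}
Let $X$ have density proportional to $e^{-\U}$, with $\U$ as in \eqref{eq:model}, and let $\operatorname{Var}\inner{b_j}{X}\ge s^2>0$ for all $j$. Suppose that $\hat x$ and $p_j\in\partial\varphi_j(\inner{b_j}{\hat x})$ satisfy
\begin{equation}\label{eq:residual}
\Bigl\|\sigma\hat x+\sum_jp_jb_j\Bigr\|\le\sqrt{\sigma n}.
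\end{equation}
Then, after an explicit translation and up to an additive constant, $\U$ satisfies Assumption~\ref{ass:base} with $N=2(M+n)$, $r=s/6$ and $\En=7N$. The overlap is twice that of the $b_j$ together with the coordinate vectors.
\end{proposition}
\begin{proof}
Put $\hat z_j=\inner{b_j}{\hat x}$, $x_c=-\sigma^{-1}\sum_jp_jb_j$ and $\tilde\varphi_j(z)=\varphi_j(z)-\varphi_j(\hat z_j)-p_j(z-\hat z_j)\ge0$. Up to a constant, $\U$ equals
\[
\tilde\U(x)=\frac\sigma2\norm{x-x_c}^2+\sum_j\tilde\varphi_j(\inner{b_j}{x}).
\]
By \eqref{eq:residual}, $\tilde\U(\hat x)\le n/2$, so $\E\,\tilde\U(X)\le5n/2$ by Fact~\ref{fact:basic}(a). Write
\[
\tilde\varphi_j(z)=\tilde\varphi_j(\max\{z,\hat z_j\})+\tilde\varphi_j(\min\{z,\hat z_j\}).
\]
The two parts are nondecreasing convex functions of $z$ and of $-z$, respectively. Translating $x_c$ to the origin gives (a) and (b).

Take $x^\circ=\E X$. For a non-ridge term, Fact~\ref{fact:basic}(c) gives $\psi_i(\inner{a_i}{x^\circ}+r)\le5\,\E\psi_i(\inner{a_i}{X})$. For a ridge term, Jensen's inequality bounds the same quantity by $2\,\E\psi_i(\inner{a_i}{X})+\sigma r^2$. By Fact~\ref{fact:basic}(b), $\sigma r^2\le1/36$. The sum over $i$ is therefore at most $13n\le7N$.
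\end{proof}

\subsection{Dyadic decomposition of the slopes}
From now on Assumption~\ref{ass:base} holds, and we rescale $x$ so that $r=1$ and $\sigma=1/\kappa$. Write $z_i=\inner{a_i}{x}$ and $z_i^\circ=\inner{a_i}{x^\circ}$. The assumption and Gershgorin's theorem give
\begin{equation}\label{eq:gram}
n\le\En/2,\qquad\norm{x^\circ}^2\le2\kappa\En,\qquad\sum_i|\inner{a_i}{a_k}|\le\Delta,\qquad\sum_i\inner{a_i}{\xi}^2\le\Delta\norm{\xi}^2 .
\end{equation}
Given $\varepsilon\in(0,1)$, set
\begin{equation}\label{eq:parameters}
B=\bigl\lceil(100\Delta\kappa\En/\varepsilon)^4\bigr\rceil,\qquad g_l=\frac{2^l}{\sqrt{\Delta\kappa}},\qquad L=\bigl\lceil\log_2(1+B^2/g_0)\bigr\rceil,\qquad T=102\sqrt{L\Delta\kappa}.
\end{equation}
Then $2\log_2B\le L\le3\log_2B$, $L^2\le\sqrt B$ and $g_L-g_0\ge B^2$.

We first make each term piecewise linear on the grid $B^{-1}\mathbb Z\cap[-B,B]$. Let $c_i$ be the largest grid point with $\psi_i(c_i)\le B$. Let $\bar\psi_i$ be the continuous function that equals $\psi_i(-B)$ on $(-\infty,-B]$, interpolates $\psi_i$ linearly between the grid points of $[-B,c_i]$, and has slope $g_L-g_0$ on $[c_i,\infty)$. The interpolated slopes are at most $B^2$, so $\bar\psi_i$ is convex. Also $\bar\psi_i\ge\psi_i$ on $(-\infty,c_i]$. Rounding $z$ up to the grid shows that
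\begin{equation}\label{eq:interp}
|z|\le B-\tfrac1B\ \text{ and }\ \psi_i(z+\tfrac1B)\le B\quad\Longrightarrow\quad z\le c_i\ \text{ and }\ \bar\psi_i(z)\le\psi_i(z+\tfrac1B).
\end{equation}
In particular,
\begin{equation}\label{eq:margin}
z_i^\circ+\tfrac34\le c_i,\qquad\bar\psi_i(z_i^\circ+\tfrac34)\le\psi_i(z_i^\circ+1).
\end{equation}

For each \emph{level} $l=0,\dots,L-1$, define
\[
h_{i,l}(z)=\int_{-\infty}^z\clip\Bigl(\frac{\bar\psi_i'(t)-(g_l-g_0)}{g_l}\Bigr)dt,\qquad\tau_{i,l}=\inf\{t:\bar\psi_i'(t)>g_l-g_0\}.
\]
Each $h_{i,l}$ is nonnegative, nondecreasing, convex, piecewise linear and $1$-Lipschitz, and it vanishes on $(-\infty,\tau_{i,l}]$. Since $g_0+\dots+g_{l-1}=g_l-g_0$, we have
\[
\bar\psi_i=\psi_i(-B)+\sum_{l=0}^{L-1}g_lh_{i,l}.
\]
For $l\ge1$, we also have $h_{i,l}\le h_{i,l-1}$, and $h_{i,l-1}'=1$ on $(\tau_{i,l},\infty)$. Finally, for a \emph{shift} $\delta\in[1/B,1/(8L)]$, define the \emph{floors}
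\[
f_{i,l}(z)=h_{i,l}\bigl(z+(L-l)\delta\bigr).
\]
Because of the shift, each floor reaches slope one at least a distance $\delta$ before the next floor starts to rise.

For $m\in\{1,\dots,L\}$, call a pair $\alpha=(i,l)$ \emph{active} if $i\le2n$ or $l<m$, and write $g_\alpha=g_l$. Let $\mathcal B$ be the box $\{x:z_i\le c_i\text{ for }i\le2n\}$. Define
\[
\U_{m,\delta}(x)=\sum_i\psi_i(-B)+\sum_{\alpha=(i,l)\text{ active}}g_\alpha f_\alpha(z_i)\quad\text{for }x\in\mathcal B,
\]
and $\U_{m,\delta}=+\infty$ outside $\mathcal B$. Let $Z_{m,\delta}=\int e^{-\U_{m,\delta}}$ and $\pi_{m,\delta}=e^{-\U_{m,\delta}}/Z_{m,\delta}$. By \eqref{eq:margin}, $\U_{m,\delta}(x^\circ)\le\En$. Hence Fact~\ref{fact:basic}(a) gives
\begin{equation}\label{eq:energy}
\E_\mu\norm{x}^2/(2\kappa)\le\E_\mu\U_{m,\delta}\le2\En+2\KL{\mu}{\pi_{m,\delta}}.
\end{equation}

\begin{proposition}[\textbf{Properties of the intermediate targets}]\label{prop:family}
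Let $\eta(\delta)=16L\En\delta$ and $K=\KL{\mu}{\pi_{m,\delta}}$. Then:
\begin{enumerate}
\item $\W^2(\mu,\pi_{m,\delta})\le4\kappa\,(K+2\eta(\delta))$;
\item $\KL{\mu}{\pi_{m,\delta'}}\le K+\eta(\delta)$ for every shift $\delta'\le\delta$;
\item $\KL{\mu}{\pi_{m+1,\delta}}\le5K+4\En$ if $m<L$;
\item $\dtv(\pi_{L,\delta},\pi)\le2\eta(\delta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\eta=\eta(\delta)$. Consider the $\kappa^{-1}$-strongly convex function
\[
V_m(x)=\frac{\norm{x}^2}{2\kappa}+\sum_{i>2n}\Bigl(\psi_i(-B)+\sum_{l<m}g_lh_{i,l}(z_i)\Bigr),
\]
which satisfies $V_m\le\U_{m,\delta'}\le\U_{m,\delta}$. We claim that
\begin{equation}\label{eq:partition}
Z_{m,\delta}\ge e^{-\eta}\int e^{-W}\qquad\text{for }W=V_m,\text{ and also for }W=\U\text{ when }m=L.
\end{equation}
In both cases $W=\sum_i\omega_i(z_i)$, where the $\omega_i$ are nonnegative, nondecreasing and convex, and $\sum_i\omega_i(z_i^\circ+\frac12)\le\En$. Put $t=L\delta+1/B\le1/4$ and $W^t(x)=\sum_i\omega_i(z_i+t)$. By convexity,
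\[
W^t\bigl((1-2t)x+2tx^\circ\bigr)\le W(x)+2t\En .
\]
Thus $\int e^{-W^t}\ge(1-2t)^ne^{-2t\En}\int e^{-W}\ge e^{-4t\En}\int e^{-W}$.

Since $W^t(x^\circ)\le\En$, Fact~\ref{fact:basic}(a) and Markov's inequality show that $\{W^t\le B\}$ carries a fraction at least $1-2\En/B\ge e^{-4\En/B}$ of $\int e^{-W^t}$. On this set, $\norm{x}\le\sqrt{2\kappa B}\le B-1$. Apply \eqref{eq:interp} at $z_i+L\delta$ to the terms with $\omega_i=\psi_i$, and monotonicity to the other terms. This gives $x\in\mathcal B$ and $\U_{m,\delta}(x)\le W^t(x)$ on the same set. As $4t\En+4\En/B\le\eta$, the claim follows.

(a) Let $\nu\propto e^{-V_m}$. By \eqref{eq:partition}, $\pi_{m,\delta}\le e^\eta\nu$. Hence $\KL{\mu}{\nu}\le K+\eta$ and $\KL{\pi_{m,\delta}}{\nu}\le\eta$. Now use Fact~\ref{fact:basic}(b) twice and the triangle inequality.

(b) We have $Z_{m,\delta'}\le\int e^{-V_m}\le e^\eta Z_{m,\delta}$, so $\pi_{m,\delta}\le e^\eta\pi_{m,\delta'}$.

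(c) Since $g_mf_{i,m}\le2g_{m-1}f_{i,m-1}$, we have $\U_{m,\delta}\le\U_{m+1,\delta}\le3\,\U_{m,\delta}$. Thus $\KL{\mu}{\pi_{m+1,\delta}}\le K+2\,\E_\mu\U_{m,\delta}$, and \eqref{eq:energy} applies.

(d) On $\mathcal C=\{x:z_i\le c_i\text{ for all }i\}$ we have $\U_{L,\delta}\ge\U$, so $\pi\ge e^{-\eta}\pi_{L,\delta}$ there by \eqref{eq:partition}. If $z_i>c_i$, then $\U_{L,\delta}(x)\ge\bar\psi_i(c_i+\delta)\ge B^2\delta\ge B$. By \eqref{eq:energy}, the complement of $\mathcal C$ has $\pi_{L,\delta}$-measure at most $2\En/B\le\eta$. Therefore $\int(\pi_{L,\delta}-\pi)_+\le(1-e^{-\eta})+\eta\le2\eta$.
\end{proof}

\subsection{The lifted polyhedron}
Fix $m$ and $\delta$. Give each active pair $\alpha$ a coordinate $y_\alpha$, called its \emph{piston}. Write $q=(x,y)\in\R^D$, where $D\le2L\En$. Define
\[
P=\{(x,y):x\in\mathcal B,\ y_\alpha\ge f_\alpha(z_i)\text{ for all active }\alpha=(i,l)\},\qquad g=(0,(g_\alpha)_\alpha).
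\]
Let $\Pi$ be the probability measure on the polyhedron $P$ with density proportional to $e^{-\inner{g}{q}}$. Under $\Pi$, the point $x$ has law $\pi_{m,\delta}$. The \emph{heights} $s_\alpha=y_\alpha-f_\alpha(z_i)$ are exponential with rates $g_\alpha$, independently of $x$ and of each other.

All floors are $1$-Lipschitz. Hence, by \eqref{eq:gram}, two points $q,q'$ with equal heights satisfy
\begin{equation}\label{eq:distortion}
\norm{q-q'}^2\le(1+L\Delta)\norm{x-x'}^2\le2L\Delta\norm{x-x'}^2 .
\end{equation}
A single piston per term would bring the largest slope of that term into either this estimate or the rate of collisions.

\section{Piston billiard algorithm}\label{sec:algorithm}
Inside $P$, let $\dot q=v$ and $\dot v=-g$. Thus $x$ moves along straight lines while the pistons fall. When $q$ reaches a facet, its tangential velocity is kept and its normal velocity changes by one of two rules.
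\begin{itemize}[leftmargin=*]
\item On a flat floor $\{y_\alpha=0\}$, the normal velocity is reversed.
\item On every other facet, it is replaced by an inward velocity whose magnitude is an independent Rayleigh variable, with density $ue^{-u^2/2}$ on $u>0$. We call these collisions \emph{thermal}.
\end{itemize}
Under both rules the jump of $v$, called the \emph{impulse}, is a positive multiple of the inward normal. Bounces on a flat floor are periodic and do not affect $x$, so only thermal collisions will require computation.

\begin{proposition}[\textbf{Invariance}]\label{prop:invariance}
If $\Law(q_0,v_0)\ll\Pi\otimes\gamma_D$, then almost surely the process is defined for all times and has finitely many collisions in bounded intervals. Each collision is transversal and lies in the relative interior of a facet. The measure $\Pi\otimes\gamma_D$ is invariant, so relative entropy with respect to it is nonincreasing.
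\end{proposition}
\begin{proof}
It suffices to start from $\Pi\otimes\gamma_D$, whose density we call $F$. Kill a trajectory when it meets a face of codimension at least two, touches a facet tangentially, or accumulates collisions. Let $u$ denote the normal velocity and $dS$ the surface measure on $\partial P$. Free flight preserves $F$ and phase volume, and it carries the boundary measure $|u|\,dt\,dS\,dv$ to $dq\,dv$. Both collision rules are Markov kernels that map the incoming flux $|u|F$ to the outgoing flux $|u|F$.

Suppose that the outgoing flux of the first $k$ collisions is at most $|u|F$, which is trivial for $k=0$. A free flight, traced backward, ends at time zero or at an outgoing boundary state. Hence the trajectories with at most $k$ collisions have density at most $F$ at every time. For the same reason, the incoming flux of the first $k+1$ collisions is at most $|u|F$, and then so is their outgoing flux. By induction these bounds hold for all $k$.

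Almost every free flight avoids tangencies and faces of codimension two, so the first two killing events have probability zero. The expected number of collisions before time $t$ is at most $t\int_{\partial P}\int|u|F\,dv\,dS<\infty$, which excludes the third. The law at time $t$ is thus a probability measure with density at most $F$, so its density equals $F$.
\end{proof}

Let $w(t)=30t^2(T-t)^2/T^5$ on $[0,T]$. This is the density of the median of five uniform variables. It is log-concave, and $\int(w')^2/w=40/T^2$.

An \emph{epoch} with parameters $(m,\delta)$ updates $x$ as follows. Draw independent heights $s_\alpha$ with rates $g_\alpha$, a velocity $v\sim\gamma_D$ and a time $\Theta\sim w$. Run the billiard until time $\Theta$ and keep its $x$-component.

\begin{algorithm}[H]
\caption{Piston billiard sampler (in the units $r=1$)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialization} parameters \eqref{eq:parameters}, $\delta=1/(8L)$, and $x$ uniform on $[-\frac12,\frac12]^n$;
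\For{$m=1,\dots,L-1$}
\State Run eight epochs with parameters $(m,\delta)$;
\EndFor
\While{$\delta\ge1/B$}
\State Run one epoch with parameters $(L,\delta)$, then replace $\delta$ by $7\delta/8$;
\EndWhile
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

We begin the analysis with an inequality that bounds the entropy of the position by that of the velocity. Its proof uses only invariance and the inward direction of the impulses.

\begin{theorem}[\textbf{Space--time entropy inequality}]\label{thm:spacetime}
Consider an epoch whose input law satisfies $K=\KL{\mu}{\pi_{m,\delta}}<\infty$. Put
\[
\rho=\Law(\Theta,q_\Theta),\qquad\mathcal V=\E\,\KL{\Law(v_\Theta\mid\Theta,q_\Theta)}{\gamma_D}.
\]
Let $\rho'$ be a law on $\Omega=[0,T]\times P$ with time marginal $w$, finite second moment and finite entropy relative to $w\otimes\Pi$. Then
\[
\KL{\rho}{w\otimes\Pi}-\KL{\rho'}{w\otimes\Pi}\le2\mathcal V+\frac{\sqrt{80K}}{T}\,\W(\rho,\rho').
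\]
\end{theorem}
\begin{proof}
The initial phase-space entropy is $K$. By Proposition~\ref{prop:invariance} and Fact~\ref{fact:basic}(d), for all $t$,
\begin{equation}\label{eq:moments}
\KL{\Law(q_t,v_t)}{\Pi\otimes\gamma_D}\le K,\qquad\E\norm{v_t}^2\le2D+4K,\qquad\E\norm{\E[v_t\mid q_t]}^2\le2K .
\end{equation}
In particular, $\rho$ has a density and a finite second moment, and $(w'/w)(\Theta)(1+\norm{v_\Theta})$ is square integrable.

Let $\nabla\Phi$ be the map of Fact~\ref{fact:brenier} from $\rho$ to $\rho'$. Write $\xi=\mathrm{id}-\nabla\Phi=(\xi^0,\xi^q)$ for the time and space components of the displacement. The function $W(t,q)=-\log w(t)+\inner{g}{q}$ is convex and is integrable under both laws. The Jacobian equation and convexity give
\begin{equation}\label{eq:jacobian}
\begin{aligned}
\KL{\rho}{w\otimes\Pi}-\KL{\rho'}{w\otimes\Pi}&=\E_\rho\bigl[\log\det\nabla^2\Phi+W-W\circ\nabla\Phi\bigr]\\
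&\le\E_\rho\Bigl[\log\det\nabla^2\Phi-\frac{w'}{w}\xi^0+\inner{g}{\xi^q}\Bigr].
\end{aligned}
\end{equation}
Set $Y_t=(t,q_t)$, so that $\dot Y_t=(1,v_t)$. Let $\bar v$ and $C$ be the conditional mean and covariance of $v_\Theta$ given $Y_\Theta$, and let $\Sigma=\E[\dot Y_\Theta\dot Y_\Theta^\top\mid Y_\Theta]$. We claim that
\begin{equation}\label{eq:dynamic}
\E_\rho\Bigl[-\frac{w'}{w}\xi^0+\inner{g}{\xi^q}+\tr(\Sigma\nabla^2\Phi)\Bigr]\le\E_\rho\Bigl[\tr\Sigma+\frac{w'}{w}\inner{\xi^q}{\bar v}\Bigr].
\end{equation}

First replace $\Phi$ by a smooth convex function with bounded first and second derivatives whose gradient takes values in $\Omega$. Put $A(t)=\inner{\xi(Y_t)}{\dot Y_t}$. Between collisions,
\[
A'=\norm{\dot Y}^2-\inner{\dot Y}{\nabla^2\Phi\,\dot Y}-\inner{g}{\xi^q}.
\]
At a collision, $A$ jumps by the inner product of the impulse with $q-\nabla_q\Phi$. This is nonpositive, because the impulse is an inward normal at $q$ and $\nabla_q\Phi\in P$. Since $w(0)=w(T)=0$, every trajectory satisfies $\int_0^T(w'A+wA')\,dt\ge0$. Taking expectations gives \eqref{eq:dynamic} for this function.

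For the actual $\Phi$, let $\Phi^*$ be its convex conjugate, and for large $R$ define
\[
\Phi_R(Y)=\sup\{\inner{p}{Y}-\Phi^*(p):p\in\Omega,\ \norm{p}\le R\}.
\]
The gradients of $\Phi_R$ and of its mollifications lie in the convex set $\Omega\cap\{\norm{p}\le R\}$. Thus \eqref{eq:dynamic} holds for the mollifications. Their gradients and Hessians converge almost everywhere to those of $\Phi_R$. Fatou's lemma for the Hessian term and dominated convergence for the other terms give \eqref{eq:dynamic} for $\Phi_R$.

On $\{\norm{\nabla\Phi}\le R\}$, the functions $\Phi_R$ and $\Phi$ agree $\rho$-almost everywhere, and hence so do their gradients and Hessians. Elsewhere $\norm{\nabla\Phi_R}\le\norm{\nabla\Phi}$, and $\nabla\Phi\in L^2(\rho)$. The same two limit theorems prove \eqref{eq:dynamic} as $R\to\infty$.

Finally, $\log t\le t-1$ implies $\log\det\nabla^2\Phi-\tr(\Sigma\nabla^2\Phi)\le-(D+1)-\log\det\Sigma$. We also have $\det\Sigma=\det C$ and $\tr\Sigma=1+\norm{\bar v}^2+\tr C$. By \eqref{eq:dynamic}, the right side of \eqref{eq:jacobian} is therefore at most
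\[
\E_\rho\bigl[\norm{\bar v}^2+\tr C-D-\log\det C\bigr]+\E_\rho\Bigl[\frac{w'}{w}\inner{\xi^q}{\bar v}\Bigr].
\]
The first term is at most $2\mathcal V$ by Fact~\ref{fact:basic}(d). By the Cauchy--Schwarz inequality and \eqref{eq:moments}, the second is at most $(2K\cdot40/T^2)^{1/2}\,\W(\rho,\rho')$.
\end{proof}

We apply this inequality with a comparison law that corrects $x$ and keeps the heights. No functional inequality for the exponentially distributed heights is then needed.

\begin{corollary}[\textbf{Contraction in one epoch}]\label{cor:epoch}
If $K=\KL{\mu}{\pi_{m,\delta}}<\infty$, then the output law $\mu^+$ of an epoch satisfies
\[
\KL{\mu^+}{\pi_{m,\delta}}\le\tfrac34K+\tfrac16\eta(\delta).
\]
\end{corollary}
\begin{proof}
Let $\mu_t=\Law(x_t)$ and $\mathcal X=\int w(t)\KL{\mu_t}{\pi_{m,\delta}}\,dt$. Let $\mathcal S$ be the expected entropy of the heights at time $\Theta$, given $(\Theta,x_\Theta)$, relative to their product exponential law. The chain rule and \eqref{eq:moments} give
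\[
\KL{\rho}{w\otimes\Pi}=\mathcal X+\mathcal S,\qquad\mathcal X+\mathcal S+\mathcal V\le K .
\]
Given $(\Theta,x_\Theta)$, draw $x'$ from an optimal coupling of $\mu_\Theta$ and $\pi_{m,\delta}$, conditionally independently of the heights. Let $q'$ be the point above $x'$ with the same heights as $q_\Theta$, and let $\rho'=\Law(\Theta,q')$.

The pair $(\Theta,x')$ has law $w\otimes\pi_{m,\delta}$, so convexity of relative entropy gives $\KL{\rho'}{w\otimes\Pi}\le\mathcal S$. Write $\eta=\eta(\delta)$. By \eqref{eq:distortion} and Proposition~\ref{prop:family}(a), $\W^2(\rho,\rho')\le8L\Delta\kappa(K+2\eta)$. Theorem~\ref{thm:spacetime} now yields
\[
\mathcal X\le2(K-\mathcal X)+\frac{\sqrt{640}}{102}(K+2\eta)\le2(K-\mathcal X)+\frac{K+2\eta}{4}.
\]
Thus $\mathcal X\le3K/4+\eta/6$. Since $\mu^+=\int w(t)\mu_t\,dt$, its relative entropy is at most $\mathcal X$.
\end{proof}

It remains to bound the work. A high piston bounces very often, and where its floor is nearly flat it transfers almost no momentum to $x$. The next result compares each piston with the one a level below, whose floor already has slope one.

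\begin{theorem}[\textbf{Collision count out of equilibrium}]\label{thm:count}
If $K=\KL{\mu}{\pi_{m,\delta}}\le24L\En$, then the expected number of thermal collisions in an epoch is
\[
O\bigl(\Delta T\,(L^2\En+K/\delta)\bigr).
\]
\end{theorem}
\begin{proof}
We count over all of $[0,T]$. A collision of piston $\alpha=(i,l)$ with its floor has impulse $J(-\beta a_i,e_\alpha)$, where $J>0$ and $\beta\in[0,1]$ is the slope of the floor. A collision with a side of the box has impulse $J(-a_i,0)$, and there we set $\beta=1$.

At a thermal collision, $J$ is at least $1/\sqrt2$ times the new Rayleigh variable. That variable is independent of the event that this collision occurs before $T$. It therefore suffices to bound $\E\sum_{\rm thermal}J$. By \eqref{eq:moments}, $\E\norm{v_t}^2\lesssim L\En$ throughout.

\emph{Step 1: the momentum transferred to $x$.}
Let $q^\circ=(x^\circ,y^\circ)$ with $y_\alpha^\circ=h_\alpha(z_i^\circ+\frac34)+1/g_\alpha$. By \eqref{eq:margin}, $\inner{g}{q^\circ}\le\En+NL\lesssim L\En$. At a floor collision, convexity gives
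\[
f_\alpha(z_i)+\beta(z_i^\circ+\tfrac12-z_i)\le f_\alpha(z_i^\circ+\tfrac12)\le h_\alpha(z_i^\circ+\tfrac34).
\]
Hence $G(t)=\inner{q^\circ-q_t}{v_t}$ jumps by at least $J(\beta/2+1/g_\alpha)$. At a side of the box it jumps by at least $3J/4$, by \eqref{eq:margin}. Between collisions, $G'\ge-\norm{v}^2-\inner{g}{q^\circ}$, because $y\ge0$. The sum of the jumps is thus at most
\[
G(T)-G(0)+\int_0^T\norm{v_t}^2dt+T\inner{g}{q^\circ}.
\]
We have $\E G(0)=0$. By \eqref{eq:gram} and \eqref{eq:energy}, $\E\norm{x_0-x^\circ}^2\lesssim\kappa L\En$. At time zero, $|y_\alpha-y_\alpha^\circ|\le|s_\alpha-1/g_\alpha|+|z_i-z_i^\circ|+1$. Therefore
\[
\E\norm{q_0-q^\circ}^2\lesssim N/g_0^2+L\Delta\cdot\kappa L\En+NL\lesssim T^2L\En .
\]
The same bound holds for $q_T=q_0+\int_0^Tv_t\,dt$, so $\E|G(T)|\lesssim TL\En$. Since $g_0\le1$, we obtain
\begin{equation}\label{eq:virial}
H:=\E\sum_{\text{all collisions}}J\beta\lesssim TL\En,\qquad\E\sum_{\text{box or level }0}J\lesssim TL\En .
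\end{equation}

\emph{Step 2: comparison of consecutive levels.}
For an active $\alpha=(i,l)$ with $l\ge1$, put $\alpha^-=(i,l-1)$ and
\[
\theta_\alpha=\tau_{i,l}-(L-l)\delta,\qquad I_\alpha=(\theta_\alpha-\delta,\theta_\alpha),\qquad\chi_\alpha(z)=\clip\Bigl(\frac{z-\theta_\alpha+\delta}{\delta}\Bigr).
\]
The floor $f_\alpha$ is flat below $\theta_\alpha$, and $f_{\alpha^-}$ has slope one above $\theta_\alpha-\delta$. Thus $\chi_\alpha(z_i)=1$ at every thermal collision of $\alpha$, and $\chi_\alpha(z_i)\le\beta$ at every collision of $\alpha^-$. For fixed $i$ the intervals $I_\alpha$ are disjoint, since $\tau_{i,l}$ is nondecreasing in $l$.

Let $u_i=\dot z_i$. As $g_\alpha=2g_{\alpha^-}$, the quantity $v_\alpha-2v_{\alpha^-}$ is constant between collisions. Following $\chi_\alpha(z_i)(v_\alpha-2v_{\alpha^-})$ along a trajectory gives
\[
\sum_{\text{coll. of }\alpha}\chi_\alpha J=2\sum_{\text{coll. of }\alpha^-}\chi_\alpha J+\bigl[\chi_\alpha\,(v_\alpha-2v_{\alpha^-})\bigr]_0^T-\frac1\delta\int_0^T\mathbf 1_{\{z_i\in I_\alpha\}}\,u_i\,(v_\alpha-2v_{\alpha^-})\,dt .
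\]
Define two quadratic forms in $v$, which depend on $q$, by
\[
Q_1=\sum_\alpha\mathbf 1_{\{z_i\in I_\alpha\}}u_i^2,\qquad Q_2=\sum_\alpha\mathbf 1_{\{z_i\in I_\alpha\}}(v_\alpha^2+v_{\alpha^-}^2).
\]
Sum the identity over $\alpha$, and bound the endpoint terms using $\sum_\alpha|v_\alpha|\le D+\norm{v}^2$. This gives
\begin{equation}\label{eq:levels}
\E\sum_{\text{thermal, level}\,\ge1}J\lesssim H+L\En+\frac1\delta\int_0^T\E(Q_1+Q_2)\,dt .
\end{equation}

\emph{Step 3: the entropy controls $Q_2$ in terms of $Q_1$.}
Let $k(q)$ be the number of $\alpha$ with $z_i\in I_\alpha$. Each $i$ contributes at most one. Hence $Q_1$ has trace $k(q)$ and norm at most $\Delta$, while $Q_2$ has trace $2k(q)$ and norm at most one. Apply Fact~\ref{fact:basic}(d) to the law of $v_t$ given $q_t$, whose expected relative entropy is at most $K$. We get $\E k(q_t)\le2\,\E Q_1+4\Delta K$, and then
\begin{equation}\label{eq:forms}
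\E Q_2\le4\,\E k(q_t)+4K\le8\,\E Q_1+20\Delta K .
\end{equation}

\emph{Step 4: a bound on $Q_1$.}
Let $\chi_i=\sum_l\chi_{i,l}$, summed over the active levels $l\ge1$, so that $0\le\chi_i\le L$. Between collisions, $\sum_i\chi_i(z_i)u_i$ has derivative $Q_1/\delta$. At a collision its jump is at most $L\Delta J\beta$ in absolute value, by \eqref{eq:gram}. Its absolute value is at most $L(N+\Delta\norm{v}^2)$. Consequently,
\[
\frac1\delta\int_0^T\E Q_1\,dt\lesssim L\Delta H+L^2\Delta\En\lesssim L^2\Delta T\En .
\]
Combining this with \eqref{eq:virial}, \eqref{eq:levels} and \eqref{eq:forms} completes the proof.
\end{proof}

The bias $\eta(\delta)$ is linear in $\delta$, and the additional cost is linear in $K/\delta$. Keeping $K$ proportional to $\delta$ therefore gives the same cost bound in every epoch, down to the final accuracy.

\begin{theorem}[\textbf{Complexity from a cold start}]\label{thm:main}
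Suppose Assumption~\ref{ass:base} holds, and let $\varepsilon\in(0,1)$. The output of Algorithm~\ref{alg:main} is within total variation distance $\varepsilon$ of $\pi$. The expected number of operations is
\[
O\Bigl(\Delta^{5/2}\,\En\,\sqrt\kappa\,\log^{11/2}(\Delta\kappa\En/\varepsilon)\Bigr).
\]
\end{theorem}
\begin{proof}
\emph{Entropy.} We show that every epoch starts with
\begin{equation}\label{eq:schedule}
K\le12L\,\eta(\delta)=192L^2\En\delta\le24L\En .
\end{equation}
On the initial cube, the ridge terms of $\U_{1,\delta}$ sum to at most $n$, by \eqref{eq:interp}. By \eqref{eq:margin} and \eqref{eq:gram}, the other terms sum to at most
\[
\En+g_0\sum_i|z_i-z_i^\circ|\le\En+\sqrt{N/\kappa}\,\norm{x-x^\circ}\le3\En .
\]
The cube has volume one, and $Z_{1,\delta}\le\int e^{-\norm{x}^2/(2\kappa)}dx\le(7\kappa)^{n/2}$. So the initial entropy is at most $4\En+\frac n2\log(7\kappa)\le L\En$.

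In the first loop, $\eta(\delta)=2\En$. By Corollary~\ref{cor:epoch}, an epoch preserves the bound $K\le24L\En$, and eight epochs replace $K$ by at most $(3/4)^8K+4\En/3$. After $m$ is increased, Proposition~\ref{prop:family}(c) bounds the entropy by $0.51K+11\En\le24L\En$.

In the second loop, Corollary~\ref{cor:epoch} and Proposition~\ref{prop:family}(b) bound the next starting entropy by $(9L+\frac76)\eta(\delta)\le12L\,\eta(7\delta/8)$. This proves \eqref{eq:schedule}.

\emph{Accuracy.} The last epoch has $\delta<8/(7B)$, so $\eta=\eta(\delta)\le19L\En/B$. Its output has entropy at most $12L\eta$ relative to $\pi_{L,\delta}$. By Pinsker's inequality and Proposition~\ref{prop:family}(d), the error is at most $\sqrt{6L\eta}+2\eta$. This is at most $\varepsilon$, since $6L\eta\le114\En/\sqrt B\le\varepsilon^2/100$.

\emph{Work.} There are $O(L)$ epochs. By \eqref{eq:schedule} and Theorem~\ref{thm:count}, each has $O(L^2\Delta T\En)$ thermal collisions in expectation. We show that one such collision costs $O(\Delta L^2)$ operations.

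Every $a_i$ has at most $\Delta$ nonzero entries, because the coordinate vectors belong to the family. The nonzero inner products $\inner{a_i}{a_k}$ can thus be computed in $O(N\Delta^2)$ operations. All $c_i$ and $\tau_{i,l}$ are found by bisection on the grid in $O(NL^2)$ operations. For $z\ge\tau_{i,l}$, the integral $\int_{-\infty}^z(\bar\psi_i'-(g_l-g_0))_+$ equals
\[
\bar\psi_i(z)-\bar\psi_i(\tau_{i,l})-(g_l-g_0)(z-\tau_{i,l}).
\]
The function $g_lh_{i,l}$ is the difference of two consecutive integrals of this kind. Hence a floor can be evaluated in $O(1)$ operations.

Store each pair $(z_i,u_i)$ at the last time that $u_i$ changed. Between its own thermal collisions, a piston bounces periodically on $y_\alpha=0$, so its state at any time is available in $O(1)$ operations. While $u_i$ is constant, the times with $f_\alpha(z_i)>0$ form an interval. On this interval, up to the first collision, $y_\alpha-f_\alpha(z_i)$ is a concave piecewise quadratic function of time. Bisection among its $O(B^2)$ breakpoints and one quadratic equation find that collision, or show that there is none, in $O(L)$ operations.

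Keep these times, and the hitting times of the box, in a priority queue. A thermal collision changes at most $\Delta$ of the $u_i$, and hence $O(\Delta L)$ queue entries. This gives the cost $O(\Delta L^2)$. Setting up an epoch and reading its output cost $O(N\Delta+NL^2)$. The total is $O(L^5\Delta^2T\En)$, which is the stated bound.
\end{proof}

\begin{corollary}[\textbf{Sampling after one proximal solve}]\label{cor:main}
Let $X$ have density proportional to $e^{-\U}$, where $\U$ is given by \eqref{eq:model} with arbitrary closed convex $\varphi_j$. Let $\Delta$ be the overlap of the $b_j$ together with the coordinate vectors. Suppose that we are given $s>0$ with $s^2\le\min_j\operatorname{Var}\inner{b_j}{X}$, and a point $\hat x$ with subgradients $p_j$ satisfying \eqref{eq:residual}. Then a sample within total variation distance $\varepsilon$ of $\Law(X)$ can be produced in
\[
\Ot\Bigl(\frac{\Delta^{5/2}(M+n)}{s\sqrt\sigma}\Bigr)
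\]
expected operations.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:residual} and Theorem~\ref{thm:main}.
\end{proof}

In particular, $s^2$ may be any known lower bound on the smallest eigenvalue of the posterior covariance. The tolerance in \eqref{eq:residual} does not depend on $\varepsilon$, and the proximal error causes no bias.

\section{Application to image reconstruction}\label{sec:imaging}
Let $x\in\R^n$ be an image on a square grid, and let $\mathrm{TV}(x)$ be its anisotropic total variation. Let $H\in\R^{n\times n}$ be a blur with a stencil of fixed size, and let $d$ be the data. Then $N=O(n)$ and $\Delta=O(1)$, with constants that depend on the stencil size.

\begin{corollary}[\textbf{Total variation deblurring}]\label{cor:imaging}
Let $\sigma>0$ and $\lambda\ge0$. The following expected costs suffice for total variation error $\varepsilon$.
\begin{enumerate}
\item For Gaussian noise of variance $\varsigma^2$, let
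\[
\U(x)=\frac{\norm{Hx-d}^2}{2\varsigma^2}+\lambda\,\mathrm{TV}(x)+\frac\sigma2\norm{x}^2,\qquad\kappa=\frac{(\norm{H}/\varsigma+\lambda+\sqrt\sigma)^2}{\sigma}.
\]
Given only a number $\En_0\ge\min\U$, the cost is $\Ot((n+\En_0)\sqrt\kappa)$. After one proximal solve satisfying \eqref{eq:residual}, it is $\Ot(n\sqrt\kappa)$.
\item For Poisson noise, let $H$ have nonnegative entries and unit row sums, and let the $d_j$ be nonnegative integers. On $x\ge0$, let
\[
\U(x)=\sum_j\bigl[(Hx)_j-d_j\log(Hx)_j\bigr]+\lambda\,\mathrm{TV}(x)+\frac\sigma2\norm{x}^2,\qquad\kappa=\frac{(2+\lambda+\sqrt\sigma)^2}{\sigma}.
\]
With no proximal solve, the cost is $\Ot\bigl([(1+\sigma)n+\sum_jd_j\log(1+d_j)]\sqrt\kappa\bigr)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Subtract from each scalar term its minimum, and split it at a minimizer as in Proposition~\ref{prop:residual}. Take $r=(\sigma\kappa)^{-1/2}$.

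(a) Each quadratic term has curvature at most $r^{-2}$, and each total variation term is $O(r^{-1})$-Lipschitz. Hence $\psi_i(z+r)\le2\psi_i(z)+O(1)$. A minimizer of $\U$ therefore satisfies Assumption~\ref{ass:base}(c) with $\En=O(n+\En_0)$. The terms of $\tilde\U$ in Proposition~\ref{prop:residual} obey the same bounds, and $\min\tilde\U\le n/2$.

(b) Take $x^\circ=(1,\dots,1)$. Since $r\le1/2$, the positivity terms contribute zero. The rows of $H$ have norm at most one, so the $j$th likelihood term is evaluated in $[\frac12,\frac32]$. There it exceeds its minimum by $O(1+d_j\log(1+d_j))$. The total variation terms contribute $O(n)$, and the ridge terms contribute $O(\sigma n)$.

In both cases Theorem~\ref{thm:main} applies.
\end{proof}

Part (a) covers the model used in the experiment of \cite{GKMA}. In part (b), the potential has hard constraints, nonseparable kinks and, when some count is positive, an unbounded gradient. The cost is nevertheless nearly linear in the number of pixels when $\lambda$, $\sigma$ and the mean count are fixed.

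\section{Discussion}\label{sec:discussion}
For sparse models with convex scalar terms and a Gaussian factor, the cost of sampling can be bounded without any regularity of the terms. After one coarse proximal solve, the number of passes is, up to logarithms, the ratio of the standard deviation $\sigma^{-1/2}$ of the Gaussian factor to the lower bound $s$ on the posterior standard deviations. In particular, a proximal problem need not be solved at every step.

The result has limitations. The bound grows polynomially with the overlap, so it is not nearly linear for dense forward operators. The slope decomposition is one-dimensional and does not cover isotropic total variation. Corollary~\ref{cor:main} does not count the cost of its proximal solve, whereas Theorem~\ref{thm:main} counts all the work but grows with $\En$. We do not prove a lower bound in our computational model, which is stronger than the matrix--vector model of \cite{Chewi}. Finally, the analysis assumes exact real arithmetic, the logarithmic factors have not been optimized, and we report no numerical experiments.

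\begin{thebibliography}{99}\small
\bibitem{AW} B. J. Alder and T. E. Wainwright. Studies in molecular dynamics. I. General method. \emph{J. Chem. Phys.} 31, 1959.
\bibitem{ALZ} F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
\bibitem{BVD} A. Bouchard-C\^ot\'e, S. J. Vollmer and A. Doucet. The bouncy particle sampler. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.
\bibitem{DMP} A. Durmus, \'E. Moulines and M. Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. \emph{SIAM J. Imaging Sci.} 11, 2018.
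\bibitem{EL} A. Eberle and F. L\"orler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. Preprint, 2024.
\bibitem{EKS} M. J. Ehrhardt, L. Kuger and C.-B. Sch\"onlieb. Proximal Langevin sampling with inexact proximal mapping. \emph{SIAM J. Imaging Sci.} 17, 2024.
\bibitem{FYC} J. Fan, B. Yuan and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. \emph{COLT}, 2023.
\bibitem{GKMA} S. Ghaderi, A. Kabgani, Y. Moreau and M. Ahookhosh. Speeding up nonsmooth Bayesian MCMC sampling via inexact proximal unadjusted Langevin algorithm. arXiv:2605.17306.
\bibitem{GLL} S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. \emph{COLT}, 2022.
\bibitem{Guo} W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
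\bibitem{KV} Y. Kook and S. S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. \emph{STOC}, 2025.
\bibitem{LS} J. L. Lebowitz and H. Spohn. Transport properties of the Lorentz gas: Fourier's law. \emph{J. Stat. Phys.} 19, 1978.
\bibitem{LST} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{LiLu1} B. Li and J. Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083.
\bibitem{LiLu2} B. Li and J. Lu. Space-time HWI inequalities and the Wasserstein current for kinetic equations. arXiv:2611.04831.
\bibitem{LC} L. Liu and S. Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461.
\bibitem{LPST} Y. P. Liu, R. Peng, A. Stepin and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.
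\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem{Lu} J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
\bibitem{McCann} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.
\bibitem{MW} P. Monmarch\'e and L. Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086.
\bibitem{OpenAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{PP} A. Pakman and L. Paninski. Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. \emph{J. Comput. Graph. Statist.} 23, 2014.
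\bibitem{XZ} Y. Xin and Z. Zhang. Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2609.40193.
\bibitem{YGC} B. Yuan, W. Guo and Y. Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.
\end{thebibliography}

\end{document}
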